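\documentclass{article}

\usepackage{times}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\envy}{envy}
\DeclareMathOperator{\range}{range}

\title{EFX Allocations Exist for Nearly Uniform Marginal Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study allocations of indivisible goods that are \emph{envy-free up to any item} (EFX).
They may fail to exist for monotone valuations, but Bu, Song and Yu proved that they exist when every marginal value is $0$ or $1$.
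We ask which other restrictions on the marginal values alone give such a guarantee.
Our main result is that $n$ agents have a complete EFX allocation whenever each agent's marginal values are positive and within a factor $1+\frac{1}{2n^2+n}$ of one another.
The factor does not depend on the number of items, and neither additivity nor submodularity is assumed.
We also determine the sets of marginal values for which every partial EFX allocation can be turned into a complete one without hurting anyone: up to scaling, they are exactly the subsets of $\{k,k+1\}$ for an integer $k\ge0$.
For every other set, placing one last item can cost one of two agents a constant fraction of her value.
\end{abstract}

\section{Introduction}
When indivisible items are divided among agents, some envy is often unavoidable.
A leading way of limiting it is \emph{envy-freeness up to any item} (EFX)~\cite{CKMPSW}: an agent may prefer another bundle to her own, but not after any one item has been deleted from that bundle.
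Akrami et al.~\cite{NeedNot} recently showed that, for every $n\ge3$, some instance with $n$ agents and monotone submodular valuations has no complete EFX allocation.
It remains to understand which valuations do guarantee one.

One such class is due to Bu, Song and Yu~\cite{BSY}.
They proved that EFX allocations exist for \emph{binary} valuations, where adding an item to a bundle always raises its value by $0$ or $1$.
This hypothesis is unusual.
It allows any number of agents and items, and it allows items to be substitutes in one bundle and complements in another.
It only lists the numbers that may occur as marginal values.
We ask:
\begin{quote}
\emph{What is special about $0$ and $1$? Which other sets of marginal values support the same conclusions?}
\end{quote}

For example, take binary valuations $u_i$, and suppose that every item also has a resale value $\lambda>0$.
Then $v_i(S)=\lambda|S|+u_i(S)$, and the marginal values are $\lambda$ and $\lambda+1$.
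For large $\lambda$ the items are almost interchangeable, and one might expect the problem to be easy.
However, two natural methods fail.
\begin{itemize}
\item The algorithm of~\cite{BSY} maintains a partial EFX allocation and never lowers anyone's value. We show that, if $\lambda$ is not an integer, some partial EFX allocations cannot be completed by any procedure of this kind.
\item If larger bundles are always better, the agents can take turns picking favorite bundles of almost equal sizes~\cite{CC}. With many items, however, small differences add up. If $u_1=u_2$ counts the items in a fixed half of the $m$ items, the first of two agents takes that half. The second envies her by $m/2$, which one deletion cannot repair once $m>2\lambda+2$.
\end{itemize}

\subsection{Our Results}
Our main result (Theorem~\ref{thm:main}) is that a complete EFX allocation exists whenever, for each of the $n$ agents, the marginal values are positive and differ by a factor of at most $1+\frac1{2n^2+n}$.
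Within this interval they may be arbitrary real numbers and may depend on the bundle in any way.
The number of items is unrestricted.
Some bound on the factor is necessary for every $n\ge3$: adding $\delta|S|$, for a small $\delta>0$, to the valuations of~\cite{NeedNot} gives a counterexample with positive marginal values.

The proof uses a relaxed form of the pre-envy graph of~\cite{BSY}.
If this graph is not strongly connected, one agent has enough slack to lend items to the others and to accept their discards in return, and this finishes the allocation.
If it stays strongly connected, we can exchange items for as long as we like without envy building up, and we steer the allocation to the outcome of a picking sequence.

Our second result (Theorem~\ref{thm:dichotomy}) determines how far the method of~\cite{BSY} extends.
If the marginal values lie in $\{k,k+1\}$ up to scaling, for an integer $k\ge0$, then every partial EFX allocation can be completed in polynomial time with no loss to any agent.
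This half is a short adaptation of their proof.
We show that it fails for \emph{every} other set of marginal values, already for two agents, and that the loss can be a constant fraction of an agent's value.
Thus completion is free for $\{0,1\}$, $\{1,2\}$ and $\{2,3\}$, but not for $\{1,3\}$, $\{3,5\}$ or $\{0,1,2\}$.
The negative half concerns completion without loss; it does not assert that EFX allocations fail to exist.

\subsection{Related Work}
For monotone valuations, EFX allocations exist for two agents or identical agents~\cite{PR}, for two types of agents~\cite{Mahara}, and for at most $n+4$ items~\cite{Threshold}.
For three agents, it suffices that one valuation is MMS-feasible~\cite{AACGMM} or leveled~\cite{NeedNot}.
For additive valuations, existence is known for three agents~\cite{CGM} and has recently been announced for four~\cite{Four}.

The closest results allow any number of agents and restrict the values.
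Babaioff, Ezra and Feige~\cite{BEF} treated binary submodular valuations, and \cite{BSY} removed submodularity.
Amanatidis et al.~\cite{ABFHV} proved existence for \emph{additive} valuations with two item values (see~\cite{BMP} for agent-specific values), and for \emph{additive} valuations in which each agent's item values are within a factor $2$ of one another.
Theorem~\ref{thm:main} removes additivity from the last result, at the price of a smaller factor.
Christodoulou and Christoforidis~\cite{CC} proved existence for \emph{leveled} valuations, where larger bundles are always better.
As a condition on marginal values, their argument needs a factor that tends to $1$ as the number of items grows.
To our knowledge, no interval of marginal values of positive length was known to suffice for all numbers of items, for any fixed $n\ge3$.

Completion without loss is always possible for two additive agents~\cite{BCFF}.
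It can fail for three~\cite{CGM}, and completion can also lower the social welfare~\cite{BLLST}.

We borrow cycle elimination from~\cite{LMMS}, minimal envied subsets from~\cite{CKMS}, the computation of subsidies by heaviest paths from~\cite{HS}, and the picking sequence from~\cite{CC}.
The pre-envy edges of~\cite{BSY} appear as equality edges in~\cite{BLLLL}.

\section{Preliminaries}
There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a set $M$ of $m$ items.
We write $S+g$ for $S\cup\{g\}$ and $S-g$ for $S\setminus\{g\}$.
Agent $i$ has a valuation $v_i:2^M\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$.
Its \emph{marginal values} are the numbers $v_i(S+g)-v_i(S)$ for $S\subseteq M$ and $g\in M\setminus S$.
They are nonnegative throughout.

A \emph{partial allocation} $\A$ partitions $M$ into bundles $A_1,\dots,A_n$ and a \emph{pool} $P$, any of which may be empty.
It is \emph{complete} if $P=\emptyset$.

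\begin{definition}[EFX]
Agent $i$ \emph{envies} a set $S$ if $v_i(S)>v_i(A_i)$.
She \emph{strongly envies} $S$ if she envies $S-h$ for some $h\in S$.
A partial allocation is \emph{EFX} if no agent strongly envies another agent's bundle.
\end{definition}

The following observation is used repeatedly.

\begin{proposition}\label{prop:swap}
If the marginal values of $v$ lie in an interval of length $1$ and $|S|=|T|$, then $|v(S)-v(T)|\le|S\setminus T|$.
\end{proposition}
\begin{proof}
Each of $S$ and $T$ is obtained from $S\cap T$ by adding $|S\setminus T|$ items.
\end{proof}

\subsection{Envy and Subsidies}
Let $\envy(\A)=\max_{i,j\in N}\bigl(v_i(A_j)-v_i(A_i)\bigr)$.
We control this quantity with subsidies.
They are only a bookkeeping device, and no money is paid.

\begin{definition}[Supporting Vector]
A vector $p\in\mathbb{R}^N$ \emph{supports $\A$ with error $\delta\ge0$} if
\[
v_i(A_i)+p_i\ \ge\ v_i(A_j)+p_j-\delta\qquad\text{for all }i,j\in N.
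\]
If $\delta=0$, we say that $p$ \emph{supports} $\A$.
We write $\range(p)=\max_ip_i-\min_ip_i$.
\end{definition}

If $p$ supports $\A$, then $\envy(\A)\le\range(p)$.
To \emph{rematch} $\A$ is to permute its bundles among the agents so that $\sum_iv_i(A_i)$ is maximized.
The next lemma follows the heaviest-path argument of Halpern and Shah~\cite{HS}.

\begin{lemma}\label{lem:rematch}
If $p$ supports $\A$ with error $\delta$, then the rematched allocation is supported by a vector of range at most $\range(p)+n\delta$.
\end{lemma}
\begin{proof}
Let each $p_j$ move with its bundle.
Define the \emph{regret} of agent $i$ as $\max_j\bigl(v_i(A_j)+p_j\bigr)-v_i(A_i)-p_i\ge0$.
The regrets initially sum to at most $n\delta$.
Rematching changes neither the maxima nor $\sum_ip_i$, so it does not increase this sum.

After rematching, give the arc $(i,j)$ the weight $\omega_{ij}=v_i(A_j)+p_j-v_i(A_i)-p_i$, which is at most the regret of $i$.
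No cycle has positive weight, since passing the bundles around it would increase $\sum_iv_i(A_i)$.
Let $q_i$ be the largest weight of a walk starting at $i$, the trivial walk included.
It is attained by a simple path, so $0\le q_i\le n\delta$.
The inequalities $q_i\ge\omega_{ij}+q_j$ say that $p+q$ supports the allocation.
\end{proof}

\subsection{Nearly Uniform Valuations and Approximate Pre-Envy}\label{sec:uniform}
In this subsection and in Section~\ref{sec:existence}, we fix
\[
\lambda=2n^2+n,\qquad \tau=n+1,
\]
and assume that all marginal values lie in $[\lambda,\lambda+1]$.
Deleting an item then lowers a value by at least $\lambda$, so envy of at most $\lambda$ is never strong envy.

In~\cite{BSY}, an agent pre-envies another if she is indifferent between their bundles.
Real marginal values need not produce any ties, so we allow a tolerance.

\begin{definition}[Approximate Pre-Envy]
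For $I\subseteq N$, the directed graph $G_I(\A)$ has vertex set $I$ and an edge $i\to j$ whenever $i\ne j$ and $v_i(A_j)>v_i(A_i)-\tau$.
\end{definition}

\begin{proposition}\label{prop:connected}
If $p$ supports $\A$ and $G_N(\A)$ is strongly connected, then $\range(p)\le(n-1)\tau$.
\end{proposition}
\begin{proof}
An edge $i\to j$ gives $p_j-p_i\le v_i(A_i)-v_i(A_j)<\tau$.
Every agent reaches every other by at most $n-1$ edges.
\end{proof}

\section{Existence of EFX Allocations}\label{sec:existence}
This section is devoted to the following theorem.

\begin{theorem}\label{thm:main}
Suppose that for each agent $i$ there is a number $a_i>0$ such that all marginal values of $v_i$ lie in
\[
\Bigl[a_i,\ \Bigl(1+\frac1{2n^2+n}\Bigr)a_i\Bigr].
\]
Then a complete EFX allocation exists.
Given the numbers $a_i$, it can be found with polynomially many value queries and arithmetic operations, together with at most one query per agent for her favorite subset of a given size within a given set.
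\end{theorem}

Multiplying $v_i$ by $\lambda/a_i$ does not affect EFX, so we work in the setting of Section~\ref{sec:uniform}.

\subsection{The Main Algorithm}
Algorithm~\ref{alg:main} has three phases.
The first allocates all but fewer than $n$ items.
The second transforms the partition into a target partition, one exchange at a time.
The third hands target bundles to the agents who chose them.
If the graph ceases to be strongly connected along the way, the \emph{buffer rule} finishes the allocation.
The three ingredients are described below.

\begin{algorithm}[ht]
\caption{Computing an EFX allocation for marginal values in $[\lambda,\lambda+1]$}\label{alg:main}
\tcp{Phase 1}
Compute $\A$ by Lemma~\ref{lem:start}, and let $r=|P|$\;
\lIf{$r=0$}{\Return{$\A$}}
\tcp{Phase 2}
Compute the target partition $(F_1,\dots,F_n,F_0)$\;
\While{$G_N(\A)$ is strongly connected and the target partition has not been reached}{
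  Perform one exchange toward the target partition, and rematch $\A$\;
}
\If{$G_N(\A)$ is not strongly connected}{apply the buffer rule to $N$ and \Return{the result}\;}
\tcp{Phase 3}
\For{$k=1,\dots,n-r$}{
  Let $I=\{k,\dots,n\}$\;
  \If{$G_I(\A)$ is not strongly connected}{apply the buffer rule to $I$ and \Return{the result}\;}
  Find a simple path in $G_I(\A)$ from the holder of $F_k$ to agent $k$\;
  Give $F_k$ to agent $k$, and give every other agent on the path her successor's bundle\;
}
Give one pool item to each of the agents $n-r+1,\dots,n$, and \Return{$\A$}\;
\end{algorithm}

\subsubsection{The Starting Allocation}
We start from an allocation whose envy stays below $\lambda$ by a margin.

\begin{lemma}\label{lem:start}
There is a partial allocation with $|P|<n$ that is supported by a vector of range at most $\lambda-\tau$.
\end{lemma}
\begin{proof}
Start with empty bundles and $p=0$.
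Suppose that $|P|\ge n$, and that $p$ supports $\A$ with $\range(p)\le\lambda-\tau$.
We allocate at least one more item and restore the bound.

Let $\beta=\tau+n=2n+1$, so that $\lambda=n\beta$.
Sort the entries of $p$.
If two consecutive entries $x<y$ satisfy $y-x\ge\beta$, let $K=\{j:p_j\ge y\}$.
Otherwise let $K=N$.
Give one pool item to each $j\in K$, and decrease $p_j$ by $\lambda$.
Every quantity $v_i(A_j)+p_j$ increases by a number in $[0,1]$, so the new vector supports the new allocation with error $1$.

In the first case, the decreased entries are now below all the others, because the old range was less than $\lambda$.
The new range is therefore $x-(y-\lambda)\le\lambda-\beta$.
In the second case, the range is unchanged and is at most $(n-1)\beta=\lambda-\beta$.
By Lemma~\ref{lem:rematch}, rematching yields a supporting vector of range at most $\lambda-\beta+n=\lambda-\tau$.
\end{proof}

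\subsubsection{The Target Partition}
Let $s_1\ge\dots\ge s_n$ be the bundle sizes of the starting allocation.
For $k=1,\dots,n$, agent $k$ picks a most valuable $s_k$-element subset $F_k$ of
\[
M_k=M\setminus(F_1\cup\dots\cup F_{k-1}).
\]
The $r$ remaining items form $F_0$.
By monotonicity,
\begin{equation}\label{eq:favorite}
v_k(F_k)\ge v_k(S)\qquad\text{for every }S\subseteq M_k\text{ with }|S|\le s_k.
\end{equation}

Pair the current bundles with $F_1,\dots,F_n$ so that sizes agree, and pair the pool with $F_0$.
A bundle keeps its target when it changes hands.
If an item $g$ is not in the part where it belongs, then that part contains a misplaced item $h$.
An \emph{exchange} swaps $g$ and $h$.
It reduces the number of misplaced items, so the target partition is reached after at most $m$ exchanges.
At that point $F_k$ need not be held by agent $k$.

\subsubsection{The Buffer Rule}
The rule works with a group $Q$ of agents whose bundles are unattractive to an outside agent $z$, the \emph{buffer}.
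The pool may be too small to give everyone in $Q$ another item, so $z$ lends the missing ones.
After the enlarged bundles have been suitably permuted, some agents in $Q$ each return an item \emph{of their own choice} to $z$.

\begin{lemma}[Buffer Rule]\label{lem:buffer}
Let $\A$ be a partial allocation with $\envy(\A)\le\lambda-\tau$.
Let $I\subseteq N$ be nonempty with $|P|\le|I|$, and suppose that $G_I(\A)$ is not strongly connected.
Then $P\cup\bigcup_{i\in I}A_i$ can be partitioned into bundles $(A'_i)_{i\in I}$ such that
\begin{enumerate}
\item[(a)] $v_i(A'_i)\ge v_i(A'_j-h)$ for all $i,j\in I$ and $h\in A'_j$;
\item[(b)] $v_i(A'_i)\ge v_i(A_i)-n$ for all $i\in I$;
\item[(c)] $|A'_i|\le1+\max_{j\in I}|A_j|$ for all $i\in I$.
\end{enumerate}
\end{lemma}

The proof is given in the next subsection.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:buffer}]
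All agents mentioned in this proof belong to $I$.

\medskip\noindent\emph{Step 1: every bundle has at least $n$ items.}
Suppose that a smallest bundle has $s<n$ items.
Its holder would envy any larger bundle by at least $\lambda(s+1)-(\lambda+1)s=\lambda-s>\lambda-\tau$.
Hence all bundles have size $s$.
Since $s<\tau$, Proposition~\ref{prop:swap} shows that $G_I(\A)$ is complete, a contradiction.

\medskip\noindent\emph{Step 2: choosing $Q$.}
There is a nonempty proper subset $K\subset I$ that no edge enters.
If $|P|\le|K|$, let $\B=\A$ and $Q=K$.
Otherwise, obtain $\B$ by giving one pool item to each agent in $K$, and let $Q=I\setminus K$.
In both cases $Q$ is a nonempty proper subset of $I$, and the pool $P'$ of $\B$ satisfies $|P'|\le|Q|$.
We claim that
\begin{align}
v_i(B_j)&\le v_i(B_i)+\lambda-n&&\text{for all }i,j,\label{eq:all}\\
v_i(B_j)&\le v_i(B_i)-\tau&&\text{for }i\notin Q,\ j\in Q.\label{eq:out}
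\end{align}
In the first case both are immediate.
In the second case, $v_i(B_j)-v_i(B_i)$ is at most
\[
\begin{array}{ll}
\lambda-\tau&\text{if }i,j\notin K,\\
(\lambda-\tau)+1&\text{if }i,j\in K,\\
-\tau+(\lambda+1)&\text{if }i\notin K,\ j\in K,\\
(\lambda-\tau)-\lambda&\text{if }i\in K,\ j\notin K.
\end{array}
\]
As $\tau=n+1$, this proves the claim.

\medskip\noindent\emph{Step 3: lending and returning.}
Fix $z\in I\setminus Q$, and let $t=|Q|-|P'|\le n-1$.
Remove any $t$ items from $B_z$, which is possible by Step~1.
Together with $P'$, they provide one item $g_j$ for each $j\in Q$.
Put $T_j=B_j+g_j$, and define
\[
w_i(T)=\max_{h\in T}v_i(T-h).
\]
Taking $h=g_j$ for the lower bound and using Proposition~\ref{prop:swap} for the upper bound, we get
\begin{equation}\label{eq:w}
v_i(B_j)\le w_i(T_j)\le v_i(B_j)+1\qquad\text{for }i\in I,\ j\in Q.
\end{equation}

Give $T_j$ to agent $j$ for each $j\in Q$.
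Consider the envy-graph on $Q$ \emph{with respect to the functions $w_i$}: it has an edge from $i$ to $j$ if $w_i$ is larger on the bundle held by $j$ than on the bundle held by $i$.
While there is a cycle, let each agent on it take her successor's bundle.
Every agent who moves gains with respect to her $w_i$, so each agent moves fewer than $|Q|$ times.
At the end, agent $i\in Q$ holds a bundle $T_{\pi(i)}$ with
\[
w_i(T_{\pi(i)})\ge w_i(T_i)\ge v_i(B_i).
\]

Order $Q$ so that all edges of the resulting acyclic graph point forward.
The first $|P'|$ agents are \emph{heavy} and keep their bundles.
The last $t$ agents are \emph{light}.
Each light agent $i$ deletes one item so that her remaining value is $w_i(T_{\pi(i)})$.
The $t$ deleted items go to $z$.
The other agents outside $Q$ keep their bundles from $\B$.
This defines $(A'_i)_{i\in I}$, and
\begin{equation}\label{eq:own}
v_i(A'_i)\ \ge\
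\begin{cases}
v_i(B_i)+\lambda&\text{if $i$ is heavy},\\
v_i(B_i)-t&\text{if }i=z,\\
v_i(B_i)&\text{otherwise}.
\end{cases}
\end{equation}
Here the first line uses $v_i(T)\ge w_i(T)+\lambda$, and the second uses Proposition~\ref{prop:swap}.
This gives (b).
Property (c) holds because the bundles enlarged in Step~2 are not enlarged again.

\medskip\noindent\emph{Step 4: there is no strong envy.}
First consider a bundle $T_j$ held by a heavy agent.
We need $w_i(T_j)\le v_i(A'_i)$ for every $i$.
\begin{itemize}
\item If $i$ is light, she comes after the holder of $T_j$ in the order. Hence $w_i(T_j)\le w_i(T_{\pi(i)})=v_i(A'_i)$.
\item If $i$ is heavy, then \eqref{eq:w}, \eqref{eq:all} and \eqref{eq:own} give $w_i(T_j)\le v_i(B_i)+\lambda-n+1\le v_i(A'_i)$.
\item If $i\notin Q$, then \eqref{eq:w}, \eqref{eq:out} and \eqref{eq:own} give $w_i(T_j)\le v_i(B_i)-n\le v_i(A'_i)$.
\end{itemize}

Next consider an agent $k$ who is not heavy.
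Her bundle $A'_k$ has the same size as some $B_j$ and satisfies $|A'_k\setminus B_j|\le d$, where $d=t$ if $k=z$ and $d=1$ otherwise.
For $i\ne k$ and $h\in A'_k$, Proposition~\ref{prop:swap} and \eqref{eq:all} give
\[
v_i(A'_k-h)\le v_i(B_j)+d-\lambda\le v_i(B_i)+d-n.
\]
If $k\ne z$, the right-hand side is at most $v_i(B_i)-t\le v_i(A'_i)$.
If $k=z$, then $i\ne z$, and the right-hand side is at most $v_i(B_i)\le v_i(A'_i)$.
This proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $r=0$, the starting allocation is complete and has envy less than $\lambda$, so it is EFX.
Assume from now on that $1\le r\le n-1$.

\medskip\noindent\emph{Phase 2.}
We claim that, whenever the loop condition is tested, $\A$ is supported by a vector $p$ of range at most $\lambda-\tau$.
Initially this is Lemma~\ref{lem:start}.
If an exchange is performed, then $G_N(\A)$ was strongly connected, so Proposition~\ref{prop:connected} improves the bound to $\range(p)\le(n-1)\tau$.
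The exchange changes each $v_i(A_j)$ by at most $1$, so $p$ supports the result with error $2$.
By Lemma~\ref{lem:rematch}, the rematched allocation has a supporting vector of range at most
\[
(n-1)\tau+2n=n^2+2n-1\le2n^2-1=\lambda-\tau.
\]
This proves the claim.

If the loop ends with $G_N(\A)$ not strongly connected, Lemma~\ref{lem:buffer} with $I=N$ gives a complete EFX allocation.
Otherwise the bundles are $F_1,\dots,F_n$ in some order, the pool is $F_0$, and $\envy(\A)\le(n-1)\tau$ by Proposition~\ref{prop:connected}.

\medskip\noindent\emph{Phase 3.}
We maintain the following invariant after $k-1$ rounds:
\begin{equation}\label{eq:invariant}
A_i=F_i\ \text{ for all }i<k,\qquad\text{and}\qquad\envy(\A)\le(n+k-2)\tau.
\end{equation}
It holds for $k=1$.
Consider round $k\le n-r$.
The agents in $I=\{k,\dots,n\}$ hold $F_k,\dots,F_n$ in some order, and $|P|=r<|I|$.
Since $k\le n-1$ and $(2n-2)\tau=2n^2-2\le\lambda-1$, we also have $\envy(\A)\le\lambda-\tau$.

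Suppose that $G_I(\A)$ is strongly connected.
Agent $k$ does not lose by taking $F_k$, by \eqref{eq:favorite}.
Every other agent on the path loses less than $\tau$.
The bundles are only permuted, so the envy grows by at most $\tau$, and \eqref{eq:invariant} holds for $k+1$.

Suppose instead that $G_I(\A)$ is not strongly connected.
Apply Lemma~\ref{lem:buffer}, and put $A'_i=F_i$ for $i<k$.
The allocation $\A'$ is complete, and by (a) there is no strong envy within $I$.
If $i<k$, $j\in I$ and $h\in A'_j$, then by (c) the set $A'_j-h\subseteq M_k\subseteq M_i$ has at most $s_k\le s_i$ items.
By \eqref{eq:favorite}, agent $i$ does not envy it.
Finally, for $i\in N$, $j<k$ and $h\in F_j$, we have
\[
v_i(F_j-h)\le v_i(F_j)-\lambda\le v_i(A_i)-\tau\le v_i(A'_i),
\]
where the last step uses (b) if $i\in I$.
Thus $\A'$ is EFX.

It remains to consider the case where all $n-r$ rounds are completed.
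Then $A_i=F_i$ for $i\le n-r$, and $\envy(\A)\le(2n-2)\tau\le\lambda-1$.
The last line of the algorithm lowers nobody's value, so the bundles that it leaves unchanged are not strongly envied.
Let $A_j+g$ be an enlarged bundle, and let $h\in A_j+g$.
An agent $i\le n-r$ does not envy $A_j+g-h$, by \eqref{eq:favorite}.
An agent $i>n-r$ has gained at least $\lambda$, while
\[
v_i(A_j+g-h)\le v_i(A_j)+1\le v_i(A_i)+\lambda.
\]
So the output is again a complete EFX allocation.

The algorithm performs at most $2m$ rematchings, each of which is a maximum-weight matching and heaviest-path computation.
It also performs fewer than $n$ rounds of Phase~3 and applies the buffer rule at most once.
All of these use only value queries.
Favorite subsets are needed only to define $F_1,\dots,F_n$.
\end{proof}

The favorite-subset queries cannot be replaced by polynomially many value queries.
Plaut and Roughgarden~\cite{PR} showed that finding a local maximum of a function $f$ on the Kneser graph $K(2k+1,k)$ takes a number of queries exponential in $k$, and their reduction to EFX works within our class.
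Rescale $f$ into $[0,\frac12]$, extend it by $0$ to sets whose size is not $k$, and give two agents the valuation $(\lambda+\frac12)|S|+f(S)$ on $2k+1$ items.
In any complete EFX allocation, the smaller bundle has $k$ items and is a local maximum of $f$.

\section{Completion of Partial EFX Allocations}
Algorithm~\ref{alg:main} sometimes lowers an agent's value, whereas the algorithm of~\cite{BSY} never does.
We now determine the marginal values for which such losses can always be avoided.
For $D\subseteq\mathbb{R}_{\ge0}$, a \emph{$D$-valuation} is a valuation whose marginal values all lie in $D$.
We call $D$ \emph{consecutive} if $D\subseteq\{kc,(k+1)c\}$ for some integer $k\ge0$ and some real $c>0$.

\begin{theorem}\label{thm:dichotomy}
Let $D\subseteq\mathbb{R}_{\ge0}$ be nonempty.
\begin{enumerate}
\item[(a)] Suppose that $D$ is consecutive. For any number of agents with $D$-valuations and any partial EFX allocation $\A$, there is a complete EFX allocation $\A'$ with $v_i(A'_i)\ge v_i(A_i)$ for all $i$. It can be found in polynomial time using value queries. The same holds if each agent has her own consecutive set.
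\item[(b)] Suppose that $D$ is not consecutive. Then there is a constant $\gamma>0$, depending only on $D$, with the following property. There are arbitrarily large instances with two agents and $D$-valuations, each with an envy-free partial allocation $\A$ with $|P|=1$, in which every complete EFX allocation $\A'$ satisfies $v_i(A'_i)<(1-\gamma)v_i(A_i)$ for some $i$.
\end{enumerate}
\end{theorem}

Starting from empty bundles, part (a) gives a complete EFX allocation for every consecutive $D$ and every $n$.
Its proof follows~\cite{BSY}.
The additional observation is that the argument needs a bound only on the effect of \emph{exchanging} an item, not on the effect of adding one.

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(a)]
Scale each valuation so that $c=1$.
All values are then integers, and Proposition~\ref{prop:swap} applies.
Let $g\in P$.
Draw an edge $i\to j$ whenever $v_i(A_j)\ge v_i(A_i)$, and choose an agent $s$ in a strongly connected component that no edge enters.
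If nobody strongly envies $A_s+g$, give $g$ to $s$.
This preserves EFX.

Otherwise someone envies a set $A_s+g-h$ with $h\in A_s+g$.
Delete items from it as long as it remains envied by someone.
We obtain a set $S$ that some agent $i$ envies and nobody strongly envies.
By integrality and Proposition~\ref{prop:swap},
\[
v_i(A_i)+1\le v_i(S)\le v_i(A_s+g-h)\le v_i(A_s)+1.
\]
Hence $i\to s$, so $i$ lies in the component of $s$.
Take a simple path from $s$ to $i$, which is trivial if $i=s$.
Give $S$ to $i$, give every other agent on the path her successor's bundle, and let the new pool be $(P\cup A_s)\setminus S$.
Nobody loses, agent $i$ gains, and the only new bundle is $S$.
So EFX is preserved.

Each value has the form $kx+y$ with $x,y\in\{0,\dots,m\}$.
Hence there are at most $n(m+1)^2$ steps of the second kind.
There are at most $m$ consecutive steps of the first kind.
The pool is therefore empty after polynomially many steps.
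\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(b)]
The set $D$ has at least two elements.
After scaling, one of the following cases applies.
\begin{itemize}
\item[I.] $D$ contains three numbers $a<\theta<a+1$. Put $\kappa=0$.
\item[II.] $D=\{a,a+1\}$, where $a$ is not an integer. Put $\kappa=\theta=\lceil a\rceil$.
\end{itemize}
In both cases $a<\theta<a+1$.
Below, $t$ is a large integer, and the constants in $O(1)$ depend only on $D$.

\medskip\noindent\emph{The instance.}
Let $R$ be the disjoint union of sets $X,Y,Z_1,Z_2$ with
\[
|X|=4t-\kappa,\qquad|Y|=4t+\kappa,\qquad|Z_1|=|Z_2|=2t.
\]
In Case~I, $M$ consists of $R$ and one more item $e$.
In Case~II, $M=R$, and all terms involving $e$ are omitted.
For $i\in\{1,2\}$, let $H_i=X\cup Z_i$ and $L_i=R\setminus H_i=Y\cup Z_{3-i}$, and define
\[
u_i(S)=\max\{|S\cap H_i|,\,|S\cap L_i|\},\qquad
v_i(S)=a|S\cap R|+u_i(S)+\theta\cdot\mathbf{1}[e\in S].
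\]
Since $u_i$ is binary, $v_i$ is a $D$-valuation.

Call an ordered partition $(S,T)$ of $M$ \emph{separated} if $|S\cap H_i|>|S\cap L_i|$ and $|T\cap L_i|>|T\cap H_i|$ for both $i$.
In a separated partition, deleting an item of $S\cap L_i$ from $S$, or an item of $T\cap H_i$ from $T$, lowers $v_i$ by exactly $a$.
Deleting any other item of $R$ from its bundle lowers $v_i$ by $a+1$.
Moreover, writing $|S\cap R|=6t+\sigma$, we have $u_i(S)-u_i(T)=|S\cap R|-|L_i|=\sigma-\kappa$.
Therefore
\begin{equation}\label{eq:difference}
v_1(S)-v_1(T)=v_2(S)-v_2(T)=(2a+1)\sigma\pm\theta,
\end{equation}
where the sign is $+$ exactly when we are in Case~I and $e\in S$.
The absolute value of \eqref{eq:difference} is at least $\min\{\theta,\,2a+1-\theta\}>a$.
So in every separated partition, \emph{both agents prefer the same bundle by more than $a$}.

\medskip\noindent\emph{The partial allocation.}
Let $S$ consist of $X$, of $t+\kappa$ items of $Z_1$, and of $t$ items of $Z_2$.
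Let $T=M\setminus S$.
For large $t$ this partition is separated, and $v_i(T)-v_i(S)=\theta$ by \eqref{eq:difference}.
Choose $g\in T\cap Z_2\subseteq L_1\cap H_2$, and put $A_1=S$ and $A_2=T-g$.
Then
\[
v_1(A_1)-v_1(A_2)=a+1-\theta>0,\qquad v_2(A_2)-v_2(A_1)=\theta-a>0,
\]
so $\A$ is envy-free.
Also $u_1(A_1)=u_2(A_2)=5t$, so each agent has value at least $(6a+5)t-a$.

\medskip\noindent\emph{Complete allocations.}
Suppose that a complete EFX allocation $\A'$ gives each agent at least $(6a+\frac92)t$.
Summing over the two agents gives
\[
u_1(A'_1)+u_2(A'_2)\ge9t-O(1).
\]
Both $H_1\cup H_2$ and $L_1\cup L_2$ have $8t+O(1)$ items.
Hence the two maxima cannot both be attained by the $H$-terms, nor both by the $L$-terms.
So one agent $j$ holds a bundle $S$ with $u_j(S)=|S\cap H_j|$, and the other agent $j'$ holds $T=M\setminus S$ with $u_{j'}(T)=|T\cap L_{j'}|$.

As $H_j=X\cup Z_j$ and $L_{j'}=Y\cup Z_j$, we obtain $|S\cap X|+|T\cap Y|\ge7t-O(1)$.
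Subtracting $|Y|$ and $|X|$, respectively, gives
\[
|S\cap X|-|S\cap Y|\ge3t-O(1),\qquad|T\cap Y|-|T\cap X|\ge3t-O(1).
\]
Since $|Z_1|=|Z_2|=2t$, the partition $(S,T)$ is separated for large $t$.
There are two possibilities.
\begin{itemize}
\item Agent $j'$ envies $S$ by more than $a$. Then EFX forces $S\cap L_{j'}=\emptyset$, so $|S\cap R|\le|H_{j'}|$ and $u_j(S)\le|H_1\cap H_2|=|X|$.
\item Agent $j$ envies $T$ by more than $a$. Then EFX forces $T\cap H_j=\emptyset$, so $|T\cap R|\le|L_j|$ and $u_{j'}(T)\le|L_1\cap L_2|=|Y|$.
\end{itemize}
In either case, the holder of the envied bundle has value at most $(6a+4)t+O(1)$, a contradiction for large $t$.

Thus every complete EFX allocation gives some agent less than $(6a+\frac92)t$.
The statement follows for large $t$ with $\gamma=\frac1{4(6a+5)}$.
\end{proof}

\section{Conclusion}
We showed that marginal values within a factor $1+\frac1{2n^2+n}$ of one another guarantee a complete EFX allocation for $n$ agents and any number of items.
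We also showed that completion without loss, which underlies the binary case, is guaranteed exactly for consecutive sets of marginal values.

We do not know whether the factor in Theorem~\ref{thm:main} can be made independent of $n$, or whether zero marginal values can be allowed as well, as in the $\epsilon$-dichotomous valuations of~\cite{BEF}.
Our results also do not decide whether EFX allocations always exist for the sets $\{0,1,2\}$ and $\{1,3\}$.

\begin{thebibliography}{99}

\bibitem{AACGMM}
H.~Akrami, N.~Alon, B.~R. Chaudhury, J.~Garg, K.~Mehlhorn, and R.~Mehta.
EFX: A simpler approach and an (almost) optimal guarantee via rainbow cycle number.
\emph{Operations Research}, 2025.

\bibitem{NeedNot}
H.~Akrami, S.~Mackenzie, A.~Mayorov, K.~Mehlhorn, S.~Srinivas, M.~Suzuki, and C.~Weidenbach.
EFX need not exist.
arXiv:2604.18216, 2026.

\bibitem{ABFHV}
G.~Amanatidis, G.~Birmpas, A.~Filos-Ratsikas, A.~Hollender, and A.~A. Voudouris.
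Maximum Nash welfare and other stories about EFX.
\emph{Theoretical Computer Science}, 2021.

\bibitem{BEF}
M.~Babaioff, T.~Ezra, and U.~Feige.
Fair and truthful mechanisms for dichotomous valuations.
In \emph{AAAI}, 2021.

\bibitem{BLLLL}
X.~Bei, Z.~Li, J.~Liu, S.~Liu, and X.~Lu.
Fair division of mixed divisible and indivisible goods.
\emph{Artificial Intelligence}, 2021.

\bibitem{BCFF}
B.~Berger, A.~Cohen, M.~Feldman, and A.~Fiat.
(Almost full) EFX exists for four agents (and beyond).
arXiv:2102.10654, 2021.

\bibitem{BLLST}
X.~Bu, Z.~Li, S.~Liu, J.~Song, and B.~Tao.
Approximability landscape of welfare maximization within fair allocations.
arXiv:2205.14296.

\bibitem{BSY}
X.~Bu, J.~Song, and Z.~Yu.
EFX allocations exist for binary valuations.
In \emph{IJTCS-FAW}, 2023.

\bibitem{BMP}
J.~Byrka, F.~Malinka, and T.~Ponitka.
Probing EFX via PMMS: (Non-)existence results in discrete fair division.
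arXiv:2507.14957, 2025.

\bibitem{CKMPSW}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang.
The unreasonable fairness of maximum Nash welfare.
\emph{ACM Transactions on Economics and Computation}, 2019.

\bibitem{CGM}
B.~R. Chaudhury, J.~Garg, and K.~Mehlhorn.
EFX exists for three agents.
In \emph{EC}, 2020.

\bibitem{CKMS}
B.~R. Chaudhury, T.~Kavitha, K.~Mehlhorn, and A.~Sgouritsa.
A little charity guarantees almost envy-freeness.
\emph{SIAM Journal on Computing}, 2021.

\bibitem{CC}
G.~Christodoulou and V.~Christoforidis.
Fair and truthful allocations under leveled valuations.
arXiv:2407.05891, 2024.

\bibitem{HS}
D.~Halpern and N.~Shah.
Fair division with subsidy.
In \emph{SAGT}, 2019.

\bibitem{LMMS}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi.
On approximately fair allocations of indivisible goods.
In \emph{EC}, 2004.

\bibitem{Mahara}
R.~Mahara.
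Extension of additive valuations to general valuations on the existence of EFX.
\emph{Mathematics of Operations Research}, 2024.

\bibitem{PR}
B.~Plaut and T.~Roughgarden.
Almost envy-freeness with general valuations.
\emph{SIAM Journal on Discrete Mathematics}, 2020.

\bibitem{Four}
EFX allocations exist for four agents with additive goods.
Preprint, arXiv:2612.45371.

\bibitem{Threshold}
The exact threshold for EFX with monotone valuations.
Preprint, arXiv:2612.20620.

\end{thebibliography}

\end{document}
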